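# LEARNING OPTIMAL ACTIONS ACROSS A POPULATION: A SHARP ERROR LAW AND THE PRICE OF BINDING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recourse recommendation is computed from a fitted predictor, but it is meant to be the cheapest action under the true decision score. Recent work shows that the set of cheapest actions cannot be estimated consistently for all individuals at once. We determine how many individuals must be failed. For a $\beta$-Hölder score in $d$ dimensions, $\beta\ge2$, and $n$ labeled examples, the minimax fraction of individuals whose optimal-action set is missed by more than $t$ is, up to logarithmic factors,
$$\min\Big\{1,\ \frac{n^{-(\beta-1)/(2\beta+d)}}{t},\ \frac{n^{-\beta/(2\beta+d)}}{t^2}\Big\}.$$
The upper bound holds for every convex semialgebraic action set, and its last term holds for every convex action set. It needs a nonvanishing slope near the decision boundary, but no uniqueness, no quadratic growth, and no transversality between boundary and constraints. For $d\ge3$, the lower bound holds for every polytope with the origin in its interior. The estimator reports error bars that are valid for all individuals simultaneously, so the exceptional individuals can be flagged from the data. Finally, binding constraints make action recovery polynomially harder, and we find the different $L^p$ minimax exponents for polytopes and for constraints that never move the optimum.

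## 1 INTRODUCTION

Algorithmic recourse tells a rejected applicant which admissible change would reverse the decision at least cost (Wachter et al., 2018; Ustun et al., 2019). The predictor behind this advice is fitted to a finite sample. The advice is therefore an estimate, and one should ask whether it approaches what the true outcome probabilities would recommend.

Anonymous (2027) posed this question in nonparametric binary regression. Under conditions on how the decision boundary meets each action set, they obtained the sharp rate for the minimum *cost*. For the *actions*, their main finding is negative. A tie between distant optima at one query prevents uniformly consistent estimation of the set of optimal actions, which they call the menu. Their positive result for actions requires a unique optimum and uniform quadratic growth at every query.

Such requirements typically fail on a whole population. A nonconvex favorable region gives some individuals tied optima, and bounded action sets leave some individuals barely able to reach the boundary. But the existence of these individuals does not tell a lender whether its advice is wrong for a handful of applicants or for most of them. We ask: *for what fraction of individuals can the exact menu be learned to a given accuracy?*

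This question has three parts. **First**, does an accurate score give accurate menus for most individuals, whatever the constraints? We prove that it does. A score error $\varepsilon$ moves the menu by more than $t$ on a set of volume $O(\varepsilon t^{-2}\log(1/\varepsilon))$, for every convex action set. **Second**, what is the best trade-off between accuracy and the fraction served? We determine the whole curve up to logarithms. It has two branches, which meet at the smoothing bandwidth. **Third**, do constraints affect the rate? For the cost, Anonymous (2027) found the same rate with full actions and with a binding box. For the actions, the exponents differ.

**Contributions.**

- *Geometric transfer without conditions on the optimization problems.* We bound the volume of queries with unstable menus, allowing ties, flat optima, tangential contact and loss of feasibility (Theorem 1).
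- *A sharp error law with individual certificates.* One estimator attains the law at all tolerances, with simultaneous error bars. Every polytope with the origin in its interior forces a matching lower bound when $d\ge3$ (Theorem 2).
- *The price of binding constraints.* We determine the $L^p$ minimax exponents, for all $p\ge1$, for these polytopes and for nonbinding constraints (Theorem 3 and Corollary 4).

## 2 RELATED WORK

**Recourse under an uncertain model.** Robust recourse seeks actions that remain valid across a family of predictors (Upadhyay et al., 2021; Turbal et al., 2025; Jabbari, 2026). Hossain et al. (2026) certify the fraction of individuals who have some recourse under a fitted tree ensemble. Fokkema et al. (2023) show that recourse-providing attributions cannot always be continuous in the input. These works do not give estimation rates for the population optimizer. Our observation model and target come from Anonymous (2027). We replace their supremum over queries by the distribution of the error across queries.

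**Stability of projections.** Without constraints, the optimal destination is a nearest point of the favorable region, and the nearest-point map is the gradient of a convex function. Chazal et al. (2007) use this to prove $1/2$-Hölder stability of projections in $L^1$. Carlier et al. (2024) bound the size of near-singular sets of convex functions. Such arguments give the $\varepsilon/t^2$ behavior for unconstrained recourse, which we do not claim as new. Under constraints that convex function is unavailable, and even the cost can jump. Our replacement starts from the contraction argument that Kneser (1951) and Stachó (1976) used for volumes of parallel sets.

**Generic well-posedness.** Drusvyatskiy et al. (2016) show that almost every perturbation of a semialgebraic program is well behaved. Statistical rates require a quantitative bound that is uniform over a nonparametric class. Our use of piecewise polynomials to exploit smoothness follows the strategy of quantitative Sard theory (Yomdin & Comte, 2004).

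**Nonparametric estimation.** The exponents $\beta/(2\beta+d)$ and $(\beta-1)/(2\beta+d)$ are the classical ones for a regression function and its gradient (Stone, 1982). Our lower bounds use Assouad's method (Tsybakov, 2009).

## 3 STATISTICAL FORMULATION

**Data and targets.** Let $\mathcal X=[0,1]^d$ with $d\ge2$. We observe $n$ independent pairs with $X_i\sim\mu$ and $Y_i\mid X_i\sim\mathrm{Bernoulli}(1/2+g(X_i))$. The known action template $K$ is compact, convex and contains $0$. It may have empty interior or have $0$ on its boundary, so immutable and increase-only features are allowed. The query set $Q$ is compact with nonempty interior, and $Q+K\subset\operatorname{int}\mathcal X$.

For a continuous score $f$, the menu at $x$ is
$$\Pi_f(x)=\operatorname{argmin}\{|v|:v\in K,\ f(x+v)\ge0\},$$
where $|\cdot|$ is the Euclidean norm. It is empty when $x$ has no recourse. We compare menus by $\bar d_H=\min\{1,d_H\}$, where $d_H$ is Hausdorff distance. We set $\bar d_H=0$ if both menus are empty and $\bar d_H=1$ if exactly one is.

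**The class.** Fix $\beta\ge2$. The Hölder ball $\Sigma_d(\beta,L)$ consists of functions whose derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $L$, with those of order $k$ being $(\beta-k)$-Hölder with constant $L$. The class $\Theta$ contains the pairs $(\mu,g)$ such that $\mu$ has a density in $[p_-,p_+]$, $|g|\le1/2-q$, and
$$g\in\Sigma_d(\beta,L),\qquad |\nabla g(z)|\ge a\quad\text{whenever }z\in Q+K\text{ and }|g(z)|\le\gamma.\tag{3.1}$$
All class constants are positive, and $p_-\le1\le p_+$. For lower bounds we assume $4a\sqrt d\le\min\{L,1/2-q\}$, so that affine scores fit with room to spare. Constants $c,C$ depend only on $Q$, $K$ and the class.

**The error law.** For $0<t<1$, define
$$\mathcal R_n(t)=\inf_{\widehat\Pi}\ \sup_{(\mu,g)\in\Theta}\ \mathbb E\operatorname{vol}\{x\in Q:\bar d_H(\widehat\Pi(x),\Pi_g(x))>t\}.$$
Up to normalization, this is the minimax fraction of a uniform population that is served badly. Upper bounds carry over to every population with bounded density on $Q$. Put
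$$h_n=n^{-1/(2\beta+d)},\qquad \Phi_n(t)=\min\{1,\ h_n^{\beta-1}/t,\ h_n^{\beta}/t^2\}.$$

**Plug-in estimation and error bars.** For a score $G$ and $\varepsilon,h>0$, let
$$\mathcal F(G)=\{f:\|f-G\|_\infty\le\varepsilon,\ \operatorname{Lip}(f-G)\le\varepsilon/h\},\qquad W_G(x)=\sup_{f,f'\in\mathcal F(G)}\bar d_H(\Pi_f(x),\Pi_{f'}(x)).$$
Call $G$ an *$h$-spline* if it is continuous and is a polynomial of degree at most $\beta+d$ on each cell of the grid of mesh $h$. Appendix D constructs an $h$-spline $\widehat g$ with
$$h\asymp h_n,\qquad \varepsilon=Ch^\beta\sqrt{\log n},\qquad \Pr\{g\in\mathcal F(\widehat g)\}\ge1-1/n.\tag{3.2}$$
We report the menu $\Pi_{\widehat g}(x)$ with the error bar $W_{\widehat g}(x)$.

## 4 LEARNING THE OPTIMAL-ACTION MENU

### 4.1 From score accuracy to menu accuracy

**Theorem 1 (Geometric transfer in volume).** *Let $g$ satisfy (3.1), $0<\varepsilon\le c$ and $0<t<1$.*

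(i) *For every template $K$, there is a set of volume at most $C\varepsilon t^{-2}\log(1/\varepsilon)$ outside which the following holds on $Q$: all continuous $f$ with $\|f-g\|_\infty\le\varepsilon$ have menus within $t$ of one another.*

(ii) *Suppose $K$ is semialgebraic, $h\le c$, $\varepsilon\le ch$, and $G$ is an $h$-spline with $g\in\mathcal F(G)$. Then*
$$\operatorname{vol}\{x\in Q:W_G(x)>t\}\le\frac{C\varepsilon\log^2(1/\varepsilon)}{t\max\{t,h\}}.$$

Semialgebraic templates include polytopes, ellipsoids and their intersections.

**Why the transfer holds.** Two effects make a query unstable. Distant actions may have almost equal cost, or a small score change may cause a large cost change. Each can be arbitrarily strong, so they must be controlled jointly.

We move a query along a line transverse to the boundary. Its cost changes monotonically, so ambiguous queries on the line occupy disjoint intervals of cost levels. A contraction argument shows that near-ties are rare at each *fixed* level. A larger cost change tolerates a looser tie, but it occupies a proportionally longer interval, and the two factors cancel. An average line therefore has about $t^{-2}$ ambiguous stretches, each of length $O(\varepsilon)$.

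For (ii), part (i) covers an average line by about $h^{-2}$ intervals on which the optimizer stays within a few grid cells. There it traces a semialgebraic path of length $O(h)$. Its total variation is thus about $1/h$, which gives $\varepsilon/(ht)$. Appendices B and C contain the proofs.

### 4.2 The sharp error law

**Theorem 2 (Minimax law for the exact menu).** *The following hold for all sufficiently large $n$.*

(i) Upper bound. *Let $K$ be semialgebraic. For each member of $\Theta$, with probability at least $1-1/n$,*
$$\bar d_H(\Pi_{\widehat g}(x),\Pi_g(x))\le W_{\widehat g}(x)\quad\text{for all }x\in Q,$$
$$\operatorname{vol}\{x\in Q:W_{\widehat g}(x)>t\}\le C\,\Phi_n(t)\log^3n\quad\text{for all }t\in(0,1).$$
*In particular, $\mathcal R_n(t)\le C\Phi_n(t)\log^3n$. For an arbitrary template, the same statements hold with $\min\{1,h_n^\beta/t^2\}$ in place of $\Phi_n(t)$.*

(ii) Lower bound. *Let $d\ge3$, and let $K$ be any polytope with $0\in\operatorname{int}K$. Then*
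$$\mathcal R_n(t)\ge c\,\Phi_n(t)\quad\text{for all }t\in(0,1).$$

**What the law means.** At a fixed tolerance, the unavoidable failures affect a fraction of order $n^{-\beta/(2\beta+d)}$, up to logarithms. This is the rate that Anonymous (2027) found for the cost. At the other end, 99% of individuals can receive their menu to accuracy $n^{-(\beta-1)/(2\beta+d)}$, again up to logarithms. For $\beta>2$ this is faster than the uniform rate $n^{-\beta/(4\beta+2d)}$ that they proved under uniqueness and growth.

The theorem also restores a uniform guarantee. Abstain when $W_{\widehat g}(x)>t$. With probability at least $1-1/n$, every remaining recommendation is then within $t$. Any rule with this guarantee must abstain on expected volume at least $\mathcal R_n(t)-1/n$ in the worst case, so this rule is optimal up to logarithms.

**Proof idea for the lower bound.** Tilt a flat boundary by a small angle $\alpha$ relative to a facet of $K$. A fraction of order $\alpha$ of the queries have their optimum on that facet. Within the facet, score errors are magnified by $1/\alpha$. Undetectable bumps then either rotate the optimal action or create a cheaper one elsewhere. The choice $\alpha\asymp\Phi_n(t)$ makes the displacement exceed $t$ (Appendix E).

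## 5 THE PRICE OF BINDING CONSTRAINTS

A centered Euclidean ball caps the cost but never changes an optimal action that remains available. It is therefore the benchmark for nonbinding constraints.

**Theorem 3 (Nonbinding constraints are easier).** *Let $K$ be a ball of positive radius centered at $0$. Let $\beta>2$ and $\nu=\min\{\beta-2,1\}$. For large $n$ and all $t\in(0,1)$, the estimator $\Pi_{\widehat g}$ gives*
$$\mathcal R_n(t)\le C\,\Phi_n(t)\,\{\Phi_n(t)+t^\nu\}\log^3n.$$

**Proof idea.** Queries are now parametrized by normal rays from the boundary. A near-tie between nearby actions forces these rays to focus. The small Jacobian of the parametrization supplies the extra factor (Appendix F).

Define the integrated risk $\mathcal L_{n,p}=\inf_{\widehat\Pi}\sup_\Theta\big(\mathbb E\int_Q\bar d_H(\widehat\Pi(x),\Pi_g(x))^p\,dx\big)^{1/p}$.

**Corollary 4 (Integrated minimax rates).** *Up to logarithmic factors, $\mathcal L_{n,p}$ has the following order.*

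| Template | $1\le p\le2$ | $2\le p<\infty$ |
|---|---|---|
| Centered ball | $h_n^{\min\{\beta-1,\ \beta/p\}}$ | $h_n^{\beta/p}$ |
| Polytope with $0\in\operatorname{int}K$, $d\ge3$ | $h_n^{1+(\beta-2)/p}$ | $h_n^{\beta/p}$ |

*The last column holds for every template $K$.*

The polytope rate is polynomially slower whenever $\beta>2$ and $1<p<2$. For example, $\beta=3$ and $p=3/2$ give $h_n^2$ for a ball and $h_n^{5/3}$ for a box.

## 6 CONCLUSION

Exact optimal-action sets can be learned for all but a small and identifiable part of a population. We determined the size of that part at every tolerance and showed that binding constraints enlarge it.

Several points remain open. The logarithmic factors are not matched. The branch $h_n^{\beta-1}/t$ is proved only for semialgebraic templates, and the full lower bound only for $d\ge3$. We assume that action sets stay inside the feature domain. The procedure uses known class constants, and we make no claim about computational efficiency.

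# APPENDIX

| Result | Proof |
|---|---|
| Theorem 1(i) | Appendices A and B |
| Theorem 1(ii) | Appendix C |
| Theorem 2(i) | Appendix D |
| Theorem 2(ii) | Appendix E |
| Theorem 3 and Corollary 4 | Appendix F |

## A REGULAR SCORES AND PLAUSIBLE ACTIONS

Write $B(z,r)$ for the closed ball, $R=\max_{v\in K}|v|$ and $S_r=K\cap B(0,r)$. The sets whose volumes we take are Borel or analytic, hence measurable.

Every action can be shortened along its own ray. Hence $S_r$ is Hausdorff continuous in $r$, and for continuous $f$,
$$f(x)<0,\ v\in\Pi_f(x)\quad\Longrightarrow\quad f(x+v)=0\ \text{ and }\ f\le0\text{ on }x+S_{|v|}.\tag{A.1}$$

### A.1 Directions of increase

Fix small constants $c_0,c_1>0$. Call $G$ *regular* if $\|G-g\|_\infty\le c_0$ and $\operatorname{Lip}(G-g)\le c_0$ for some $g$ satisfying (3.1). Let $L_0\ge1$ be a common Lipschitz constant for regular scores. Let $Q'$ be the closed $c_1$-neighborhood of $Q$, and put $b=a/4$.

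For a unit vector $e$, let $Z_e$ be the set of $z$ with $B(z,c_1)\subset\mathcal X$ and
$$G(y+ue)-G(y)\ge bu\qquad\text{whenever }u\ge0\text{ and }y,\,y+ue\in B(z,c_1).$$
Fix a finite $1/5$-net $\mathcal E$ of the unit sphere.

**Lemma A.1.** *If $z,z'\in Q'+K$ and $|G(z)|,|G(z')|\le c_1$, then some $e\in\mathcal E$ has $z\in Z_e$ and $z'\in Z_e\cup Z_{-e}$.*

*Proof.* Take $z_0\in Q+K$ within $c_1$ of $z$. For small $c_0,c_1$ we have $|g(z_0)|\le\gamma$, so $|\nabla g(z_0)|\ge a$. Let $\mathbf n$ be the direction of this gradient. If $\mathbf n\cdot e\ge1/2$, then $G$ increases along $e$ on $B(z,c_1)$ at rate at least $a/2-Cc_1-c_0\ge b$.

Define $\mathbf n'$ likewise from $z'$, and choose the sign with $\mathbf n\cdot(\pm\mathbf n')\ge0$. Take $e\in\mathcal E$ within $1/5$ of the unit bisector of these two vectors. Both inner products are at least $1/\sqrt2-1/5>1/2$. ∎

### A.2 Plausible actions and ambiguous queries

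For regular $G$, $x\in Q'$ and $\eta\ge0$, put $m(x)=\max_{x+K}G$ and
$$M_\eta(x)=\{v\in K:\ G(x+v)\ge-\eta,\ \ G\le\eta\text{ on }x+S_{|v|}\},$$
$$A(\eta,t)=\{x\in Q':\ |G(x)|\le\eta\ \text{ or }\ |m(x)|\le\eta\ \text{ or }\ \operatorname{diam}M_\eta(x)>t\}.$$
Both sets increase with $\eta$. For $x,y\in Q'$ and $\eta'=\eta+L_0|x-y|$,
$$M_\eta(y)\subset M_{\eta'}(x),\qquad y\in A(\eta,t)\Rightarrow x\in A(\eta',t).\tag{A.2}$$

Let $x\notin A(\eta,t)$, and consider all continuous $f$ with $\|f-G\|_\infty\le\eta$. There are three cases.

- If $G(x)>\eta$, every menu is $\{0\}$.
- If $m(x)<-\eta$, every menu is empty.
- Otherwise $G(x)<-\eta$ and $m(x)>\eta$. By (A.1), every menu is a nonempty subset of $M_\eta(x)$.

In each case the menus are within $t$ of one another. Theorem 1(i) therefore follows from Proposition B.2 below, applied with $G=g$.

## B GEOMETRIC TRANSFER FOR ARBITRARY CONVEX ACTIONS

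### B.1 Near-ties at a fixed cost level

**Lemma B.1.** *Let $\Omega\subset\mathcal X$ be open, $H:\Omega\to\mathbb R$ continuous, $r>0$ and $0<s\le1$. Call $x\in\mathbb R^d$ $(r,s)$-split if there are $v,v'\in K$ with $x+v,\,x+v'\in\Omega$ and*
$$\min\{H(x+v),H(x+v')\}>\sup_{\Omega\cap(x+S_r)}H,\qquad \max\{|v|^2,|v'|^2\}-r^2<\frac s8|v-v'|^2,$$
*where $\sup\varnothing=-\infty$. The split points have volume at most $ds\operatorname{vol}(\mathcal X-2K)$.*

*Proof.* Write $S=S_r$. Let $Z\subset\Omega$ be finite. Rank its points by $H$, breaking ties in a fixed way. Partition $E=Z-(1+s)S$ into the cells
$$V_z=\{y:\ z\text{ is the top point of }Z\cap(y+(1+s)S)\},$$
and contract each cell to $V_z'=z+(V_z-z)/(1+s)$.

Suppose $x\in V_z'$ comes from $y\in V_z$. Then $x+S$ is the contraction of $y+(1+s)S$ toward $z$. By convexity it lies in $y+(1+s)S$, and it contains $z$. So $z$ is the top point of $Z\cap(x+S)$. The sets $V_z'$ are therefore disjoint subsets of $E$. The remainder $F=E\setminus\bigcup_zV_z'$ satisfies
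$$\operatorname{vol}F=(1-(1+s)^{-d})\operatorname{vol}E\le ds\operatorname{vol}(\mathcal X-2K).$$

Take $x\notin F$. Put $w=z-x$ if $x\in V_z'$, and $w=0$ if $x\notin E$. In both cases $w\in S$. Suppose $v\in K$, and $x+v\in Z$ has a larger value of $H$ than every point of $Z\cap(x+S)$. Then
$$x+v\notin x-sw+(1+s)S.$$
In the first case this holds because $x-sw\in V_z$. In the second it holds because the set on the right misses $Z$.

Thus $(v+sw)/(1+s)$ lies in $K$ but not in $S$, so its norm exceeds $r$:
$$r^2<\frac{|v|^2+s|w|^2}{1+s}-\frac{s|v-w|^2}{(1+s)^2}.$$
Since $|w|\le r$, we obtain $|v|^2-r^2>\frac s2|v-w|^2$. Of two such actions $v,v'$, one is at distance at least $|v-v'|/2$ from $w$. Hence no $x\notin F$ has a splitting pair with destinations in $Z$.

If $K$ has interior, let finite sets $Z_j$ increase to a dense subset of $\Omega$, with remainders $F_j$. The splitting inequalities are strict, so each split point has a splitting pair in $Z_j$ for all large $j$. It therefore lies in $\liminf F_j$, and Fatou's lemma gives the bound. If $K$ has empty interior, apply this argument in each translate of $\operatorname{span}K$ and use Fubini's theorem. ∎

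### B.2 The volume of ambiguous queries

**Proposition B.2.** *For regular $G$ and $\eta,t\in(0,1]$, we have $\operatorname{vol}A(\eta,t)\le C\eta\,t^{-2}\log(2/\eta)$.*

*Proof.* We may assume $\eta$ is below a small constant. Put $\kappa=(3+L_0)/b$. Call a subset of $Q'$ *$e$-thin* if it contains no pair $x,\,x+ue$ with $\kappa\eta\le u\le c_1$. By Fubini's theorem, such a set has volume at most $C\eta$.

**Step 1: marginal feasibility.** Suppose $|m(x)|\le\eta$. By Lemma A.1, a maximizer of $G$ on $x+K$ lies in some $Z_e$. Then $m(x+ue)\ge-\eta+bu>\eta$ for $\kappa\eta\le u\le c_1$. So $\{|m|\le\eta\}$ is a union of $|\mathcal E|$ thin sets. The same argument applies to $\{|G|\le\eta\}$. Both sets have volume at most $C\eta$.

**Step 2: costs are ordered along lines.** Let $x$ and $\bar x=x+ue$ lie in $Q'$, with $\kappa\eta\le u\le c_1$. We claim that
$$v\in M_\eta(x),\quad x+v\in Z_e,\quad \bar v\in M_\eta(\bar x)\quad\Longrightarrow\quad|\bar v|\le|v|-\eta.\tag{B.1}$$
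Indeed, $G(\bar x+v)\ge-\eta+bu\ge(2+L_0)\eta$. If $|\bar v|>|v|-\eta$, shortening $v$ by at most $\eta$ gives a point of $\bar x+S_{|\bar v|}$ where $G\ge2\eta$. This contradicts $\bar v\in M_\eta(\bar x)$.

Applying (B.1) with both $e$ and $-e$ shows that the queries for which $x+M_\eta(x)$ meets both $Z_e$ and $Z_{-e}$ form an $e$-thin set. By Lemma A.1, it remains to bound, for each $e\in\mathcal E$, the volume of
$$A_e=\{x\in Q':\operatorname{diam}\big((x+M_\eta(x))\cap Z_e\big)>t\}.$$

**Step 3: a height function.** Fix $c_2>0$ with $c_2\le c_1/4$ and $2L_0c_2/b\le c_1/4$, and assume $\eta\le c_2$. Let $\Omega$ be the open $c_2$-neighborhood of $Z_e\cap\{|G|\le c_2\}$.

For $z\in\Omega$, the function $u\mapsto G(z-ue)$ decreases at rate at least $b$ on $[-c_1/2,c_1/2]$. It has a unique zero $H(z)$ there, with $|H(z)|\le c_1/4$. The function $H$ is continuous, and for $0\le u<c_2$,
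$$G(z-ue)\le\eta\Rightarrow H(z)\le u+\eta/b,\qquad G(z-ue)\ge-\eta\Rightarrow H(z)\ge u-\eta/b.\tag{B.2}$$
We use Lemma B.1 with this pair $(\Omega,H)$.

**Step 4: counting along a segment.** Fix $x_0$. Choose a maximal $\kappa\eta$-separated sequence $u_1<\dots<u_N$ in
$$U(x_0)=\{u\in[0,c_2):x_0-ue\in A_e\}.$$
The length of $U(x_0)$ is at most $2\kappa\eta N$. Let $v_k,v_k'$ witness $x_k=x_0-u_ke\in A_e$, and put $r_k=\max\{|v_k|,|v_k'|\}>t/2$. By (B.1), $r_{k+1}\ge r_k+\eta$. Thus $\Delta_k=r_{k+1}^2-r_k^2\ge\eta^2$, and $\sum_k\Delta_k\le R^2$.

The points $x_0+v_{k+1}$ and $x_0+v_{k+1}'$ lie in $\Omega$. By (B.2), their heights are at least $u_{k+1}-\eta/b$. Since $G\le\eta$ on $x_k+S_{r_k}$, all heights on $\Omega\cap(x_0+S_{r_k})$ are at most $u_k+\eta/b$, which is strictly smaller. So this pair satisfies the first splitting inequality at $x_0$ for every $r\le r_k$.

At most $12R^2/t^2$ indices have $\Delta_k>t^2/12$. Sort the others into classes $\Delta/2<\Delta_k\le\Delta$, where $\Delta=st^2/12$ and $s\in\{1,1/2,1/4,\dots\}$. Only the $O(\log(2/\eta))$ classes with $\Delta\ge\eta^2$ can occur.

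Within a class, the intervals $(r_k^2-\Delta/2,\,r_k^2]\subset(0,R^2]$ are disjoint. For $\tau$ in the $k$th interval,
$$r_{k+1}^2-\tau<\tfrac32\Delta=\tfrac s8t^2<\tfrac s8|v_{k+1}-v_{k+1}'|^2,$$
so $x_0$ is $(\sqrt\tau,s)$-split. Consequently,
$$N\le1+\frac{12R^2}{t^2}+\sum_s\frac{24}{st^2}\int_0^{R^2}\mathbf 1\{x_0\text{ is }(\sqrt\tau,s)\text{-split}\}\,d\tau.$$
Integrate over $x_0$ in the $c_2$-neighborhood of $Q'$. By Lemma B.1, each class contributes at most $C/t^2$. Hence
$$c_2\operatorname{vol}A_e=\int\operatorname{length}U(x_0)\,dx_0\le C\eta\,t^{-2}\log(2/\eta).\qquad∎$$

## C GEOMETRIC TRANSFER BELOW THE BANDWIDTH

We prove Theorem 1(ii). We use the following consequence of quantifier elimination and cell decomposition (van den Dries, 1998, Chapters 2 and 3).

**Uniform finiteness.** *Consider subsets of $\mathbb R$, and real functions on intervals, defined by first-order formulas in polynomial inequalities of bounded length and degree. There is a constant $C$, independent of the coefficients, with the following properties. Each such set has at most $C$ components. The domain of each such function splits into at most $C$ points and intervals, on each of which the function is monotone.*

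Put $\delta=\varepsilon/h$. The score $G$ is regular. For $t\ge h$, Proposition B.2 gives the result, and for $t\le\delta$ it is trivial. So assume $\delta\le t\le h$. It suffices to bound the volume of $\{W_G>3t\}$.

Put $u_0=2\varepsilon/b$, $\Lambda=2+2L_0$ and $E_0=C_1\varepsilon$. Choose $C_1$ so that $E_0\ge\max\{\varepsilon,L_0u_0,2C_2\varepsilon\}$, where $C_2$ is defined in Step 1 and does not depend on $C_1$. We may assume $E_0\le h^2$, since otherwise the claimed bound is again trivial.

By Proposition B.2, the set $A(\Lambda E_0,h)$ has volume at most $C\varepsilon h^{-2}\log(1/\varepsilon)$, so we discard it. Outside it, $W_G(x)=0$ unless $G(x)<0<m(x)$. For each remaining $x\in Q$, the set $x+M_{\Lambda E_0}(x)$ is nonempty and meets some $Z_e$. Fix $e\in\mathcal E$, and let $Q_e$ be the corresponding set of queries.

For $y$ with $G(y)<0<m(y)$, let $w(y)$ be the lexicographically first element of $\Pi_G(y)$. Write $\Gamma_x=x+[-u_0,u_0]e$.

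**Step 1: a change of score is nearly a change of query.** Take $x\in Q_e$, $f\in\mathcal F(G)$ and $v\in\Pi_f(x)$, and put $r=|v|$. The set $x+M_{\Lambda E_0}(x)$ has diameter at most $h$ and meets $Z_e$. Hence $G$ increases along $e$ at rate at least $b$ within distance $c_1/2$ of this set.

Let $\varphi(u)=\max_{x+ue+S_r}G$. Then $\varphi(u_0)\ge-\varepsilon+bu_0>0$. Also $\varphi(-u_0)<0$. Otherwise some $v'\in S_r$ has $G(x-u_0e+v')\ge0$. Since $G\le\varepsilon$ on $x+S_r$ by (A.1), this $v'$ lies in $M_{E_0}(x)$. Monotonicity then gives $G(x+v')\ge2\varepsilon$, a contradiction.

By continuity, some $y\in\Gamma_x$ has $\max_{y+S_r}G=0$. It satisfies $G(y)<0<m(y)$. Put $w=w(y)$. Then
$$w\in S_r,\qquad G(y+w)=0,\qquad f(x+w)\le0=f(x+v).$$
The functions $G-g$ and $f-g$ are $2\delta$-Lipschitz, $\nabla g$ is Lipschitz, and $|y-x|\le u_0$. Hence $G(y+\cdot)-f(x+\cdot)$ is $C_2\delta$-Lipschitz on $K$ for a constant $C_2$. Comparing its values at $v$ and $w$ gives
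$$G(y+v)\ge-C_2\delta|v-w|.$$
Thus $v,w\in M_{C_2\delta|v-w|}(y)$. Both also lie in $M_{E_0}(x)$, by Appendix A.2, so $|v-w|\le h$.

Define
$$D=\bigcup_\ell\{y\in Q':\operatorname{diam}M_{2C_2\delta\ell}(y)>\ell\},\qquad \ell\in\{t,2t,4t,\dots\},\ \ell\le h.$$
If $y\notin D$, then $|v-w(y)|\le t$. Therefore
$$W_G(x)\le3t\quad\text{unless}\quad\Gamma_x\cap D\ne\varnothing\ \text{ or }\ \operatorname{diam}w(\Gamma_x)>t.\tag{C.1}$$
Since $\delta\ell\ge\varepsilon^2$, Proposition B.2 and a geometric sum give $\operatorname{vol}D\le C(\delta/t)\log(1/\varepsilon)$.

**Step 2: covering lines by few intervals.** Let $E_j=2^jE_0$ for $0\le j\le J$, where $h^2/2<E_J\le h^2$. For each $j$, partition every line parallel to $e$ into intervals of length $E_j$. For $x\in Q_e$, take the largest $j$ with $x\notin A(\Lambda E_j,h)$, and select the interval of length $E_j$ containing $x$.

If $j<J$, then $x\in A(2\Lambda E_j,h)$. By (A.2), the selected interval lies in $A(3\Lambda E_j,h)$. The number of selected intervals on a line $\mathsf L$ is therefore at most
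$$Ch^{-2}+\sum_{j<J}E_j^{-1}\operatorname{length}\big(\mathsf L\cap A(3\Lambda E_j,h)\big).$$
By Proposition B.2, the integral of this bound over the lines meeting $Q$ is at most
$$Ch^{-2}\log^2(1/\varepsilon).\tag{C.2}$$

**Step 3: bounded complexity on each interval.** Let $I$ have length $E$ and be selected by $x$. Let $3I$ be its concentric triple. Every $y\in3I$ has $|y-x|\le2E$. Hence $G(y)<0<m(y)$ and
$$M_{2E}(y)\subset M_{\Lambda E}(x)\subset V$$
for one cube $V$ of side $h$.

For $0\le\eta\le E_0$ and $y\in3I$, we claim that
$$M_\eta(y)=\{v\in K\cap V:\ G(y+v)\ge-\eta,\ \ G\le\eta\text{ on }y+(S_{|v|}\cap V)\}.\tag{C.3}$$
The inclusion "$\subset$" is clear. For the converse, suppose $\max_{y+S_r}G>\eta$. Since $G(y)<0$, there is $r'\le r$ with $\max_{y+S_{r'}}G\in(\eta,2E]$. A maximizing action belongs to $M_{2E}(y)\subset V$. So any violation of the upper constraint already occurs in $V$.

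Formula (C.3) evaluates $G$ on at most $6^d$ grid cells as $y$ ranges over $3I$. It is thus a formula of bounded length and degree. The same is true of $w(y)$, because $\Pi_G(y)$ consists of the least-norm elements of $M_0(y)$. Uniform finiteness gives two conclusions:

- $D\cap3I$ has at most $C\log(2h/t)$ components.
- $w$, which takes values in $V$, has total variation at most $Ch$ on $3I$.

By the first, the points $x'\in I\setminus D$ with $\Gamma_{x'}\cap D\ne\varnothing$ have length at most $Cu_0\log(2h/t)$. By the second, $\int_I\operatorname{diam}w(\Gamma_{x'})\,dx'\le Cu_0h$. So the exceptions in (C.1) occupy length at most $C\varepsilon h/t$ in $I\setminus D$.

Multiply by (C.2), add $\operatorname{vol}D$, and sum over $e\in\mathcal E$. The total is at most $C\varepsilon(ht)^{-1}\log^2(1/\varepsilon)$. ∎

## D ESTIMATOR CONSTRUCTION AND STATISTICAL UPPER BOUNDS

Let $h=1/\lceil1/h_n\rceil$. For each grid node $\xi$, put $U_\xi=\mathcal X\cap(\xi+[-h,h]^d)$. Let $P_\xi$ be the least-squares polynomial of degree $k=\lceil\beta\rceil-1$ fitted to the responses $Y_i-1/2$ with $X_i\in U_\xi$. Set $P_\xi=0$ if the fit is singular. With the multilinear hat functions $\lambda_\xi$ of the grid, define the $h$-spline
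$$\widehat g=\sum_\xi\lambda_\xi P_\xi.$$

**Proof of (3.2).** Let $T_\xi$ be the Taylor polynomial of degree $k$ of $g$ at $\xi$. On $U_\xi$ we have $|g-T_\xi|\le Ch^\beta$ and $|\nabla(g-T_\xi)|\le Ch^{\beta-1}$.

Let $\phi(z)$ be the vector of monomials of degree at most $k$ in $(z-\xi)/h$, set to zero outside $U_\xi$. In this basis, $P_\xi-T_\xi$ has coefficient vector
$$\Big(\frac1{nh^d}\sum_i\phi(X_i)\phi(X_i)^\top\Big)^{-1}\ \frac1{nh^d}\sum_i\phi(X_i)\{Y_i-\tfrac12-T_\xi(X_i)\}.$$
The mean of the matrix has least eigenvalue at least $c$, because $U_\xi$ contains a full cell. The mean of the vector is $O(h^\beta)$. All summands are bounded and have variance $O(h^d)$.

Apply Bernstein's inequality and a union bound over nodes and entries. With probability at least $1-1/n$, all deviations from the means are at most $C\sqrt{\log n/(nh^d)}\le Ch^\beta\sqrt{\log n}$. On this event, for large $n$,
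$$|P_\xi-g|+h|\nabla(P_\xi-g)|\le Ch^\beta\sqrt{\log n}\quad\text{on every }U_\xi.$$
Now $\widehat g-g=\sum_\xi\lambda_\xi(P_\xi-g)$. The hat functions have bounded overlap and gradients $O(1/h)$, so (3.2) follows. ∎

**Proof of Theorem 2(i).** On the event in (3.2), both $g$ and $\widehat g$ belong to $\mathcal F(\widehat g)$. This proves that the error bars are valid. Theorem 1(ii) gives the volume bound for all $t$ on the same event.

For arbitrary $K$, every member of $\mathcal F(\widehat g)$ is within $2\varepsilon$ of $g$, so Theorem 1(i) applies. The complementary event contributes at most $1/n\le\Phi_n(t)$ to the risk. ∎

## E SHARP LOWER BOUNDS

### E.1 A common family

In this appendix $h=h_n$ and $\varepsilon=c_3h^\beta$, with $c_3$ a small constant. The design is uniform. Each construction chooses orthonormal axes and a point $re_d\in K$. We place the origin of feature space at $x_\circ+re_d$, for a fixed $x_\circ\in\operatorname{int}Q$, and write $z=(y,z_d)$.

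Let $\psi$ on $\mathbb R^{d-1}$ and $\chi$ on $\mathbb R$ be smooth functions with values in $[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Fix $\theta>0$ and a ball $B(\xi,2\theta)$ inside the unit ball on which $\partial_{d-1}\psi\ge\theta$.

Take a rectangular lattice $\{y_j\}\subset\mathbb R^{d-1}$ with all spacings at least $4h$, and a slope $\alpha\in[0,1]$. For bits $\omega=(\omega_j)$, of which only finitely many matter, put
$$\Psi_\omega(y)=\sum_j\omega_j\psi\Big(\frac{y-y_j}h\Big),\qquad \zeta=z_d+\alpha y_1,\qquad g_\omega(z)=2a\{\zeta+\varepsilon\Psi_\omega(y)\chi(\zeta/h)\}.$$
The bump term has Hölder norm $O(c_3)$ and gradient $O(\varepsilon/h)$. So these scores belong to $\Theta$ for small $c_3$. Their favorable regions are
$$\{g_\omega\ge0\}=\{z_d+\alpha y_1+\varepsilon\Psi_\omega(y)\ge0\}.\tag{E.1}$$
Two sample laws that differ in one bit have Kullback–Leibler divergence at most $Cn\varepsilon^2h^d=Cc_3^2$. By Pinsker's inequality, we can make their total variation distance at most $1/2$.

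Call $x\in Q$ *$t$-sensitive* if there is an index $j$ with the following property. For every setting of the other bits, no set is within $t$ of both menus obtained from $\omega_j=0$ and $\omega_j=1$.

Under the uniform prior on $\omega$, any estimator errs by more than $t$ at such an $x$ with probability at least $1/4$. Hence
$$\mathcal R_n(t)\ge\tfrac14\operatorname{vol}\{t\text{-sensitive queries}\}.\tag{E.2}$$

### E.2 Two bounds for general templates

**Lemma E.1.** *For every template, $\mathcal R_n(t)\ge ch^\beta$ for all $t<1$. If $0\in\operatorname{int}K$, then also $\mathcal R_n(ch^{\beta-1})\ge c$.*

*Proof.* In both parts take $\alpha=0$ and lattice spacing $4h$.

For the first claim, let $re_d$ be a point of $K$ farthest from $0$. Consider $x=(y_0,-r-s)\in Q$ with $0<s\le\varepsilon$ and $|y_0-y_j|\le h/2$. These queries have total volume at least $c\varepsilon$. If $\omega_j=1$, the action $re_d$ is favorable. Conversely, any favorable action $(w,v_d)\in K$ has $\Psi_\omega(y_0+w)>0$ and $v_d\ge r-\varepsilon$. Then $|w|^2\le2r\varepsilon\le h^2$, which forces $\omega_j=1$. So the menu is empty exactly when $\omega_j=0$, and (E.2) applies.

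For the second claim, choose $r>0$ with $B(0,2r)\subset K$. Consider $x=(y_0,-s)\in Q$ with $r/2\le s\le r$ and $y_0\in y_j+hB(\xi,\theta)$. These queries have total volume at least $c$.

The action $se_d$ is always favorable. An optimal action $(w,v_d)$ therefore satisfies $v_d\ge s-\varepsilon\Psi_\omega(y_0+w)$ and $|w|^2\le2s\varepsilon\Psi_\omega(y_0+w)\le h^2$. If $\omega_j=0$, the menu is thus $\{se_d\}$.

If $\omega_j=1$, the optimum lies in $\operatorname{int}K$ and is normal to the boundary in (E.1). So $w=v_d(\varepsilon/h)\nabla\psi$, with the gradient evaluated at $(y_0+w-y_j)/h$. Either $|w|>\theta h$, or $|w_{d-1}|\ge r\theta\varepsilon/(4h)$. In both cases $|w|\ge ch^{\beta-1}$, and (E.2) applies. ∎

### E.3 Polytopes

**Proof of Theorem 2(ii).** Let $re_d$ be a point of $\partial K$ nearest to $0$. The inscribed ball has only one supporting hyperplane there, so this point lies in exactly one facet. Thus $K\subset\{v_d\le r\}$, and $K$ agrees with this halfspace on $B(re_d,4\ell_0)$ for some small $\ell_0\in(0,1/4]$. Put $\alpha_0=\min\{1,\ell_0/(2r)\}$, and require $c_3\le\alpha_0$.

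For a scale $T$ with $\varepsilon/(\alpha_0h)\le T\le c$, set
$$T'=\max\{T,h\},\qquad\Delta=TT',\qquad\alpha=\varepsilon/\Delta\le\alpha_0.$$
Use lattice spacing $4\max\{\Delta,h\}$ in the first coordinate and $4T'$ in the others. Consider the queries
$$x=(y_0,-\alpha y_{0,1})-v_0,\qquad v_0=(\ell e_1,r),\qquad|y_0|\le\ell_0,\quad\ell_0\le\ell\le2\ell_0.$$
They lie in $Q$ for small $\ell_0$. The map $(y_0,\ell)\mapsto x$ is injective with Jacobian $\alpha$.

**Step 1: localization.** Write an action as $v=v_0+(w,-\sigma)$ with $\sigma\ge0$, and put $\Psi=\Psi_\omega(y_0+w)$. By (E.1), it is favorable exactly when
$$\sigma\le\alpha(w_1+\Delta\Psi).$$
In particular, $v_0$ is always favorable, and favorable actions have $w_1\ge-\Delta\Psi$. Since $2r\alpha\le\ell$, they also satisfy
$$|v|^2-|v_0|^2=|w|^2+\sigma^2+2\ell w_1-2r\sigma\ \ge\ |w|^2+\ell w_1-\ell\Delta\Psi.$$
At an optimum the left side is at most $0$. Hence
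$$|w_1|\le\Delta\Psi,\qquad|w|^2\le2\ell\Delta\Psi\le T'^2,\qquad\sigma\le2\varepsilon\Psi.\tag{E.3}$$

Say that $y_0$ is in the *core* of $y_j$ if each coordinate of $y_0-y_j$ is, in absolute value, at most a quarter of the corresponding spacing. Then (E.3) keeps $y_0+w$ outside every other bump. If $\omega_j=0$, it follows that $\Psi=0$ at every optimum, so the menu is $\{v_0\}$. We now show that $\omega_j=1$ moves every optimum.

**Step 2: rotating the action, for $T\le h$.** Here $\Delta=Th$ and all spacings are $4h$. Take $y_0\in y_j+hB(\xi,\theta)$, which lies in the core.

By (E.3), every optimum is in the region where $K$ is a halfspace. The two constraint gradients are $e_d$ and $(\alpha(e_1+T\nabla\psi),1)$, with $\nabla\psi$ evaluated at $(y_0+w-y_j)/h$. They are linearly independent, since $T\|\nabla\psi\|_\infty\le1/2$ for large $n$. The Lagrange condition makes $\ell e_1+w$ parallel to $e_1+T\nabla\psi$.

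Because $d\ge3$, coordinate $d-1$ differs from coordinate $1$. If $|w|\le\theta h$, we obtain
$$|w_{d-1}|=(\ell+w_1)\frac{T\,\partial_{d-1}\psi}{1+T\,\partial_1\psi}\ge\frac{\ell_0\theta T}3.$$
So every optimum has $|w|\ge cT$.

**Step 3: creating a cheaper action, for $Ch\le T\le c$.** Here $\Delta=T^2$. Put $\vartheta=\sqrt{\ell_0}/2$, and take $y_0-y_j=(s,y_\perp)$ with
$$(\Delta-h)/2\le s\le\Delta,\qquad\vartheta T/2\le|y_\perp|\le\vartheta T.$$
These points lie in the core. They exist because $y_\perp\in\mathbb R^{d-2}$ and $d\ge3$.

Consider $\sigma=0$ and $w=(-\max\{s,\Delta/2\},-y_\perp)$. This action lies in $K$ and has $|y_0+w-y_j|\le h/2$. Thus $\Psi=1$, and the action is favorable. For small $T$,
$$|v|^2-|v_0|^2\le\Delta^2+\ell_0\Delta/4-\ell_0\Delta<0.$$
So $v_0$ is not optimal. By (E.3), every optimum has $\Psi>0$ and hence $|y_0+w-y_j|\le h$. Therefore $|w|\ge\vartheta T/2-h\ge cT$.

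**Step 4: counting.** In Steps 2 and 3, the chosen $y_0$ fill a fixed fraction of each lattice cell, and the cells are small relative to $\ell_0$. The sensitive queries therefore have volume at least $c\alpha$. By (E.2),
$$\mathcal R_n(cT)\ge\frac{c\,\varepsilon}{T\max\{T,h\}}$$
for $T\in[\varepsilon/(\alpha_0h),h]$ and for $T\in[Ch,c]$.

The function $\mathcal R_n$ is nonincreasing, and $\Phi_n(Ct)\ge\Phi_n(t)/C^2$. This covers the gap $t\asymp h$. It also covers all smaller tolerances, since the bound is a positive constant at the smallest $T$. For $t\ge c$, use Lemma E.1. ∎

## F NONBINDING ACTIONS AND INTEGRATED RISKS

### F.1 Proof of Theorem 3

Let $K=B(0,R)$. Work on the event in (3.2), with $\varepsilon$ and $h$ as there. Write $f=\widehat g$, $\delta=\varepsilon/h$ and
$$\sigma(\ell)=\min\{\delta/\ell,\ \varepsilon/\ell^2\}.$$
We may assume $t\ge\delta$. By Step 1 of Proposition B.2 with $G=g$, we can discard volume $C\varepsilon\le C\sigma(t)t^\nu$. It then suffices to consider queries that are unfavorable and have recourse under both scores.

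**Step 1: reduction to a near-tie.** Take $\rho\theta\in\Pi_g(x)$ and $\tilde\rho\tilde\theta\in\Pi_f(x)$, with $\theta,\tilde\theta$ unit vectors. By (3.1), each destination is within $C\varepsilon$ of a point where both scores are positive. Then (A.1) gives $|\rho-\tilde\rho|\le C\varepsilon$.

Put $z=x+\rho\theta$, $z'=x+\rho\tilde\theta$ and $w=z'-z$. On the unit ball, the function $F(u)=g(x+\rho u)-f(x+\tilde\rho u)$ is bounded by $C\varepsilon$ and is $C\delta$-Lipschitz. By (A.1), $F(\theta)\ge0$ and $F(\tilde\theta)=g(z')\le0$. Hence
$$|g(z')|\le C\varepsilon,\qquad\rho|g(z')|\le C\sigma(|w|)\,|w|^2.\tag{F.1}$$
If the menu error exceeds $t$, some such pair has $|w|>t/2$. Also $x=z-\rho\,\mathbf n(z)$, where $\mathbf n=\nabla g/|\nabla g|$.

For $\ell\in\{t/2,t,2t,\dots\}$, let $D_\ell$ be the set of pairs $(z,\rho)$ arising in this way with $\ell<|w|\le2\ell$. Their first coordinates lie in $\{g=0\}\cap(Q+K)$. By (3.1), this set is covered by boundedly many uniformly Lipschitz graphs, so its area is at most $C$.

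**Step 2: short fibers.** Suppose $(z,\rho),(z,\rho')\in D_\ell$ with $\rho<\rho'$. Let $z'=z+w$ belong to the first pair, and put $x'=z-\rho'\mathbf n(z)$. Since $\mathbf n(z)\cdot w=-|w|^2/(2\rho)$,
$$\rho'^2-|z'-x'|^2=|w|^2(\rho'-\rho)/\rho.$$
So $z'$ lies at depth at least $|w|^2(\rho'-\rho)/(2R\rho)$ inside $B(x',\rho')$. As $g\le0$ on this ball, (3.1) bounds that depth by $C|g(z')|$. Then (F.1) gives $\rho'-\rho\le C\sigma(\ell)$.

**Step 3: small Jacobian.** The map $(z,\rho)\mapsto z-\rho\,\mathbf n(z)$ has Jacobian $|\det J|$, where $J=I-\rho D^2g(z)/|\nabla g(z)|$ acts on the tangent space at $z$.

For any $z+w\in\partial B(x,\rho)$, split $w=w_T+w_N$ into tangential and normal parts. Then $\rho|w_N|=|w|^2/2$, and Taylor's formula gives
$$-\frac{2\rho\,g(z+w)}{|\nabla g(z)|}=w_T^\top Jw_T+|w_N|^2+O(|w|^{2+\nu}).$$
The left side is nonnegative, so letting $w\to0$ shows that $J\succeq0$. At $w=z'-z$, (F.1) shows that the bounded positive semidefinite form $J\oplus1$ has an eigenvalue at most $C(\sigma(\ell)+\ell^\nu)$. Thus $\det J\le C(\sigma(\ell)+\ell^\nu)$ on $D_\ell$.

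By the area formula, the queries arising from $D_\ell$ have volume at most $C\sigma(\ell)(\sigma(\ell)+\ell^\nu)$. The terms $\sigma(\ell)^2$ decay geometrically, and $\sigma(\ell)\ell^\nu$ is nonincreasing. Summing over the $O(\log n)$ scales gives $C\sigma(t)^2+C\sigma(t)t^\nu\log n$. Finally, $\sigma(t)\le C\Phi_n(t)\sqrt{\log n}$, and the failure event contributes at most $1/n\le\varepsilon$. ∎

### F.2 Proof of Corollary 4

Write $h=h_n$. The upper bounds use one estimator for all $t$, so they can be integrated against $pt^{p-1}dt$. For the lower bounds we use $\mathcal L_{n,p}^p\ge t^p\mathcal R_n(t)$. We suppress logarithmic factors.

*Any template, $p\ge2$.* The integral of $t^{p-1}\min\{1,h^\beta/t^2\}$ is $O(h^\beta)$. Lemma E.1 at $t=1/2$ matches it.

*Polytopes, $1\le p\le2$.* The integral of $t^{p-1}\Phi_n(t)$ is $O(h^{p+\beta-2})$. Theorem 2(ii) at $t=h$ matches it.

*Balls, $1\le p\le2$.* Lemma E.1 gives $\mathcal L_{n,p}^p\ge c(h^{p(\beta-1)}+h^\beta)$. For $\beta=2$, Theorem 2(i) matches this. For $\beta>2$, Theorem 3 gives
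$$\mathcal L_{n,p}^p\lesssim\int_0^1t^{p-1}\{\Phi_n(t)^2+t^\nu\Phi_n(t)\}\,dt\lesssim h^{p(\beta-1)}+h^\beta+h^{\beta+p+\nu-2}.$$
If $\nu=1$, the last term is at most $h^\beta$. If $\nu=\beta-2$, its exponent exceeds $p(\beta-1)$ by $(2-p)(\beta-2)\ge0$. ∎
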